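# A Short Proof of Convergence of the Manifold Proximal Linear Method for Sparse Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse spectral clustering (SSC) minimizes a nonsmooth, nonconvex function over the Stiefel manifold. Wang, Liu, Chen, Ma, Xue and Zhao introduced the manifold proximal linear method (ManPL) for this problem. They proved that its limit points are stationary and that it reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. This paper gives a one-page proof of their theorem, for every retraction and every choice of the parameters. We write the objective as a maximum of quadratic forms and read one inequality off the dual of the subproblem. Combined with Taylor's theorem, this inequality gives the complexity bound, and its limit is the stationarity condition. The same argument covers the alternating method for multiple-kernel SSC and general composite objectives.

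## 1 Introduction

Spectral clustering divides $n$ data points into $C$ groups using eigenvectors of a normalized graph Laplacian $L$, a symmetric matrix with $0\preceq L\preceq 2I_n$. When the groups are well separated, the projector onto these eigenvectors is nearly block diagonal. SSC (Lu et al., 2016, 2018) encourages this structure with an $\ell_1$ penalty of weight $\lambda>0$:

$$\min_U\ F(U):=\langle L,UU^\top\rangle+\lambda\|UU^\top\|_1,\quad \text{s.t. } U\in\mathcal M:=\{U\in\mathbb R^{n\times C}: U^\top U=I_C\}. \tag{1.1}$$

For single-cell RNA sequencing data, Park and Zhao (2018) combine several Laplacians into $L(w)=\sum_{\ell=1}^T w_\ell L^{(\ell)}$, where $w$ lies in the probability simplex $\mathcal S$. With $\rho>0$, the resulting multiple-kernel SSC (MKSSC) problem is

$$\min_{U\in\mathcal M,\ w\in\mathcal S}\ \bar F(U,w):=\langle L(w),UU^\top\rangle+\lambda\|UU^\top\|_1+\rho\sum_{\ell=1}^T w_\ell\log w_\ell. \tag{1.2}$$

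Wang et al. (2020) designed ManPL for (1.1) and an alternating version, AManPL, for (1.2). We keep their algorithms and their definitions of stationarity, and simplify the analysis.

**Contributions.**

1. We prove their main theorem (Theorem 2.1) using only elementary calculus and compactness. The whole proof is Section 3 and Appendix B.1, and it depends on no cited result.
2. We obtain their theorem on AManPL (Theorem 4.1) by carrying $w$ through the same proof as a parameter.
3. In Appendix B.3 we extend the proof to general composite problems, and we compute its constant for the polar and QR retractions.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The tangent space at $U$ is $\mathrm T_U\mathcal M=\{W: U^\top W+W^\top U=0\}$, and the orthogonal projection onto it is $\mathrm{Proj}_U X=X-\frac12U(U^\top X+X^\top U)$.

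## 2 The Manifold Proximal Linear Method for SSC

Write $F=f+h\circ c$, where $f(U)=\langle L,UU^\top\rangle$, $h=\lambda\|\cdot\|_1$ and $c(U)=UU^\top$. Let $J(U)$ be the Jacobian of $c$. ManPL combines the manifold proximal gradient method of Chen et al. (2020) with the Euclidean proximal linear method (see Drusvyatskiy and Paquette, 2019).

> **Algorithm 1 (ManPL).** Choose $U^0\in\mathcal M$, $t>0$, $\gamma\in(0,1)$ and a retraction $\mathrm{Retr}$. For $k=0,1,\dots$, compute
> $$V^k:=\operatorname*{argmin}_{W\in \mathrm T_{U^k}\mathcal M}\ \langle\nabla f(U^k),W\rangle+h\big(c(U^k)+J(U^k)W\big)+\frac1{2t}\|W\|^2. \tag{2.1}$$
> Let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ for which
> $$F(\mathrm{Retr}_{U^k}(\alpha V^k))\le F(U^k)-\frac{\alpha}{2t}\|V^k\|^2, \tag{2.2}$$
> and set $U^{k+1}:=\mathrm{Retr}_{U^k}(\alpha_kV^k)$.

Wang et al. establish sufficient decrease through five lemmas (A.5, A.6 and B.1–B.3), and then refer to the proof of Theorem 5.5 of Chen et al. (2020). Zheng et al. (2025) and He et al. (2025) analyze inexact variants, and Xie and Li (2026) analyze an infeasible one. These later papers address harder questions, so we compare only with the steps that remain when (2.1) is solved exactly.

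| Step | Wang et al.; Zheng et al. | This paper |
|---|---|---|
| Decrease of the model | Strong convexity of (2.1) | Inequality (3.2) |
| Error of the model | Separate linearization bounds for $f$ and $h\circ c$, two retraction inequalities, and Lipschitz continuity of $h$ | One Taylor expansion of a smooth scalar function |
| Limit points | A subdifferential chain rule and a limit of subdifferential inclusions; Zheng et al. also compare with an auxiliary proximal point | Inequality (3.2) again |

The tools we use are classical. The dual formula for the search direction, and the device of estimating a maximum one function at a time, come from the Pshenichnyi–Pironneau–Polak method for minimax problems (Polak, 1997, Chapter 2). Similar reasoning is used for multiobjective steepest descent on manifolds (Ferreira et al., 2019). Expanding a smooth function after composing it with the retraction follows Boumal et al. (2019). The minimax form of SSC appears in Xu et al. (2024). Zheng et al., He et al., and Xie and Li all use duals of their subproblems to compute steps. Our contribution is to base the entire analysis of ManPL on the dual optimality inequality.

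The theorem below is Theorem 2.1 of Wang et al. with a quantitative bound. The definitions are recalled in Appendix A, and the proof is in Appendix B.1.

**Theorem 2.1.** *Let $F^*$ be a lower bound for $F$ on $\mathcal M$. In Algorithm 1, every line search terminates, and every limit point of $\{U^k\}$ is a stationary point of (1.1). There is a constant $K>0$, independent of $U^0$ and $\gamma$, such that*

$$\sum_{k=0}^\infty\|V^k/t\|^2\le\Delta:=2\max\Big\{\frac1t,\frac K\gamma\Big\}\big(F(U^0)-F^*\big). \tag{2.3}$$

*In particular, for each $\epsilon>0$, some $U^k$ with $k\le\Delta\epsilon^{-2}$ is $\epsilon$-stationary, that is, $\|V^k/t\|\le\epsilon$.*

## 3 A Dual Inequality for the Subproblem

Let $\mathcal B=\{Z\in\mathbb R^{n\times n}:\|Z\|_\infty\le\lambda\}$, so that $h(X)=\max_{Z\in\mathcal B}\langle Z,X\rangle$. Define

$$F_Z(U):=f(U)+\langle Z,c(U)\rangle,\qquad G_Z(U):=\mathrm{Proj}_U\big(\nabla f(U)+J(U)^\top Z\big).$$

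Thus $F=\max_{Z\in\mathcal B}F_Z$, and $G_Z$ is the Riemannian gradient of $F_Z$. Both $F_Z(U)$ and $G_Z(U)$ are polynomial in $(U,Z)$ and affine in $Z$.

Fix $U=U^k$ and omit it from the notation. After adding the constant $f(U)$, the objective of (2.1) becomes

$$m(W)=\max_{Z\in\mathcal B}\big\{F_Z+\langle G_Z,W\rangle\big\}+\frac1{2t}\|W\|^2,\qquad W\in \mathrm T_U\mathcal M. \tag{3.1}$$

Its minimizer is an ordinary gradient step for one of the functions $F_Z$.

**Lemma 3.1.** *Let $Y$ maximize $F_Z-\frac t2\|G_Z\|^2$ over $Z$ in the compact set $\mathcal B$. Then $V:=-tG_Y$ is the unique solution of (2.1), and*

$$F_Z+\langle G_Z,V\rangle\le F_Y-\frac1t\|V\|^2\qquad\text{for all }Z\in\mathcal B. \tag{3.2}$$

*Proof.* The derivative of the maximized function at $Y$ in the direction $Z-Y$ is nonpositive:

$$F_Z-F_Y-t\langle G_Y,G_Z-G_Y\rangle\le0. \tag{3.3}$$

This is (3.2), and equality holds at $Z=Y$. Hence $m(V)=F_Y-\frac1{2t}\|V\|^2$. For any tangent $W$, taking $Z=Y$ in (3.1) gives

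$$m(W)\ge F_Y-\frac1t\langle V,W\rangle+\frac1{2t}\|W\|^2=m(V)+\frac1{2t}\|W-V\|^2.\qquad\blacksquare$$

## 4 The Alternating ManPL Method for Multiple-Kernel SSC

For fixed $U$, the minimizer of $\bar F(U,\cdot)$ over $\mathcal S$ is the vector $\omega(U)$ with entries

$$\omega_\ell(U)=\frac{\exp(-\langle L^{(\ell)},UU^\top\rangle/\rho)}{\sum_{j=1}^T\exp(-\langle L^{(j)},UU^\top\rangle/\rho)}. \tag{4.1}$$

AManPL alternates this formula with single steps of ManPL.

> **Algorithm 2 (AManPL).** Choose the inputs of Algorithm 1. For $k=0,1,\dots$, set $w^k:=\omega(U^k)$, and obtain $V^k$, $\alpha_k$ and $U^{k+1}$ from one iteration of Algorithm 1 with $L=L(w^k)$.

The factor $\beta^{j_k}$ printed in the line search of Wang et al.'s Algorithm 2 is read here as $\gamma^{j_k}$, the step that their algorithm takes. The next result is their Theorem 4.1, and we prove it in Appendix B.2.

**Theorem 4.1.** *Let $\bar F^*$ be a lower bound for $\bar F$ on $\mathcal M\times\mathcal S$. In Algorithm 2, every line search terminates, and every limit point of $\{(U^k,w^k)\}$ is a stationary point of (1.2). For some $K>0$, the bound (2.3) holds with $\bar F(U^0,w^0)-\bar F^*$ in place of $F(U^0)-F^*$. An $\epsilon$-stationary point is therefore reached in $O(\epsilon^{-2})$ iterations.*

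## 5 Conclusion

Each ManPL direction is a Riemannian gradient step for a quadratic form selected by the dual subproblem. Inequality (3.2) controls all the other quadratic forms along that direction. As a result, only smooth functions need to be estimated, and the complexity bound and the stationarity of limit points follow from the same inequality.

## Appendix A: Preliminaries

The following definitions are those of Wang et al. (2020).

**Definition A.1.** A *retraction* is a smooth map $(U,W)\mapsto\mathrm{Retr}_U(W)$ from the tangent bundle to $\mathcal M$ such that, for each $U$, $\mathrm{Retr}_U(W)=U+W+o(\|W\|)$ as $W\to0$.

**Definition A.2.** A point $U\in\mathcal M$ is *stationary* for (1.1) if

$$0\in\mathrm{Proj}_U\big(\nabla f(U)+J(U)^\top\partial h(c(U))\big), \tag{A.1}$$

where $\partial h$ is the convex subdifferential. In our notation, this says that $G_Y(U)=0$ for some $Y\in\partial h(c(U))$. A pair $(U,w)$ is *stationary* for (1.2) if (A.1) holds with $L=L(w)$ and $-\nabla_w\bar F(U,w)$ lies in the normal cone of $\mathcal S$ at $w$. The $k$-th iterate of either algorithm is *$\epsilon$-stationary* if $\|V^k/t\|\le\epsilon$.

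## Appendix B: Proofs

### B.1 Convergence of ManPL

*Proof of Theorem 2.1.* Let $Y^k\in\mathcal B$ be given by Lemma 3.1 at $U^k$, so that $V^k=-tG_{Y^k}(U^k)$. Then $\|V^k\|\le r:=t\max_{U\in\mathcal M,\,Z\in\mathcal B}\|G_Z(U)\|$.

**Step 1: Taylor expansion.** The function $F_Z(\mathrm{Retr}_U(\mathrm{Proj}_UW))$ is smooth in $(Z,U,W)$. Its Hessian in $W$ therefore has operator norm at most some $K>0$ on the compact set $\mathcal B\times\mathcal M\times\{\|W\|\le r\}$. At $W=0$, its value is $F_Z(U)$ and its gradient in $W$ is $G_Z(U)$. By Taylor's theorem, for all $Z\in\mathcal B$, $U\in\mathcal M$ and tangent $W$ with $\|W\|\le r$,

$$F_Z(\mathrm{Retr}_U(W))\le F_Z(U)+\langle G_Z(U),W\rangle+\frac K2\|W\|^2. \tag{B.1}$$

**Step 2: Complexity.** Drop the index $k$, and let $\alpha\in[0,1]$ and $Z\in\mathcal B$. By (B.1) and (3.2),

$$F_Z(\mathrm{Retr}_U(\alpha V))\le\underbrace{(1-\alpha)F_Z(U)+\alpha F_Y(U)}_{\le F(U)}-\alpha\Big(\frac1t-\frac{K\alpha}2\Big)\|V\|^2.$$

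Maximizing over $Z$ shows that (2.2) holds whenever $\alpha\le\min\{1,1/(Kt)\}$. So the line search stops with $\alpha_k\ge\min\{1,\gamma/(Kt)\}$, and

$$F(U^k)-F(U^{k+1})\ge\tfrac12\min\{t,\gamma/K\}\,\|V^k/t\|^2.$$

Summing over $k$ gives (2.3). At most $\Delta\epsilon^{-2}$ terms of that series can exceed $\epsilon^2$, which proves the iteration bound.

**Step 3: Limit points.** Let $U^k\to U^*$ along a subsequence, refined so that also $Y^k\to Y^*\in\mathcal B$. By (2.3), $V^k\to0$. Passing to the limit in $V^k=-tG_{Y^k}(U^k)$ and in (3.2) gives

$$G_{Y^*}(U^*)=0,\qquad F_Z(U^*)\le F_{Y^*}(U^*)\quad\text{for all }Z\in\mathcal B. \tag{B.2}$$

The second relation says that $\langle Y^*,c(U^*)\rangle=h(c(U^*))$. Since $\langle Y^*,\cdot\rangle\le h$ everywhere, $Y^*\in\partial h(c(U^*))$. The first relation is then (A.1). $\blacksquare$

### B.2 Convergence of AManPL

*Proof of Theorem 4.1.* The entries of $\nabla_w\bar F(U,w)$ are $\langle L^{(\ell)},UU^\top\rangle+\rho(1+\log w_\ell)$. At $w=\omega(U)$ they are all equal, so $-\nabla_w\bar F$ is normal to $\mathcal S$ there. By convexity, this also confirms that $\omega(U)$ minimizes $\bar F(U,\cdot)$.

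In the definitions of $F_Z$ and $G_Z$, replace $L$ by $L(w)$. The maxima defining $r$ and $K$ remain finite when $w$ also ranges over the compact set $\mathcal S$. Step 2 therefore gives the same lower bound on $\alpha_k$. Adding the entropy term to both sides of (2.2), we get

$$\bar F(U^{k+1},w^{k+1})\le\bar F(U^{k+1},w^k)\le\bar F(U^k,w^k)-\frac{\alpha_k}{2t}\|V^k\|^2.$$

Summation gives the claimed bound.

If $(U^k,w^k)\to(U^*,w^*)$ along a subsequence, Step 3 gives (A.1) with $L=L(w^*)$, because $F_Z$ and $G_Z$ are continuous in $(Z,U,w)$. Finally, $w^*=\omega(U^*)$ by continuity of (4.1), so the condition on $w^*$ holds as well. $\blacksquare$

### B.3 Two Complements

Neither result below is needed above. The first shows that the argument does not depend on the special form of SSC. Its hypotheses are those of Zheng et al. (2025, Assumption 1).

**Proposition B.1.** *Theorem 2.1 holds for $F=f+h\circ c$ on any compact smooth embedded submanifold of a Euclidean space, provided that $f$ and $c$ have Lipschitz derivatives and $h$ is convex and Lipschitz.*

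*Proof.* We use the following textbook facts (Rockafellar, 1970, Sections 12, 13 and 23). The conjugate $h^*$ is convex and lower semicontinuous, and its domain $\mathcal B$ is bounded. Moreover, $h(X)=\max_{Z\in\mathcal B}\{\langle Z,X\rangle-h^*(Z)\}$, and the set of maximizers is $\partial h(X)$.

Put $F_Z(U)=f(U)+\langle Z,c(U)\rangle-h^*(Z)$ and keep the definition of $G_Z$. Then $F=\max_{Z\in\mathcal B}F_Z$ and (3.1) still hold. Now $F_Z(U)$ is concave in $Z$, upper semicontinuous in $(Z,U)$, and equal to $-\infty$ for $Z\notin\mathcal B$. Three points need checking.

- In Lemma 3.1, upper semicontinuity on the compact closure of $\mathcal B$ gives a maximizer $Y\in\mathcal B$. For $0<s\le1$, concavity gives $F_{Y+s(Z-Y)}\ge F_Y+s(F_Z-F_Y)$. Comparing $Y$ with $Y+s(Z-Y)$, dividing by $s$ and letting $s\downarrow0$ yields (3.3).
- In Step 1, let $R(W)=\mathrm{Retr}_U(\mathrm{Proj}_UW)$. The gradient of $F_Z\circ R$ is $\mathrm DR(W)^\top\nabla F_Z(R(W))$. Both factors are bounded and Lipschitz on $\{\|W\|\le r\}$, uniformly in $U\in\mathcal M$ and $Z\in\mathcal B$. So the gradient has a uniform Lipschitz constant $K$, which gives (B.1).
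- In Step 3, $Y^*$ lies in the closure of $\mathcal B$, and (B.2) follows from $\limsup F_{Y^k}(U^k)\le F_{Y^*}(U^*)$. Hence $Y^*\in\mathcal B$ attains the maximum for $h(c(U^*))$, so $Y^*\in\partial h(c(U^*))$. $\blacksquare$

The second result replaces Step 1 by a computation, using the spectral shift familiar from the power method.

**Proposition B.2.** *For the polar and QR retractions, Theorems 2.1 and 4.1 hold with $K=4(1+n\lambda)$. If $t\le1/K$, then $\alpha_k=1$ for all $k$.*

*Proof.* Let $W\in \mathrm T_U\mathcal M$ and $X=U+W$, so that $X^\top X=I_C+W^\top W\succeq I_C$. Both retractions return an orthonormal basis $U_+$ of the range of $X$. Hence

$$U_+U_+^\top=X(X^\top X)^{-1}X^\top\preceq XX^\top.$$

For $Z\in\mathcal B$, let $A=L+\frac12(Z+Z^\top)+n\lambda I_n$. Since $\|Z\|\le n\lambda$, we have $0\preceq A\preceq\frac K2I_n$. On $\mathcal M$, $F_Z(U)=\langle A,UU^\top\rangle-n\lambda C$. Using $\langle U,W\rangle=0$, we obtain

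$$F_Z(U_+)-F_Z(U)\le\langle A,XX^\top-UU^\top\rangle=\langle G_Z(U),W\rangle+\langle AW,W\rangle.$$

This gives (B.1), and the same computation applies to every $L(w)$. The last claim follows from Step 2. $\blacksquare$
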